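# The integral scale of a log-normal continuous cascade: optimal rate of estimation and efficient estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurately the integral scale $T$ of a log-normal Multifractal Random Walk can be recovered from $N$ increments of size $\tau$, when the window $L=N\tau$ contains many integral scales. The variance is unknown, and the intermittency coefficient $\lambda^2$ is only known to lie in a compact subinterval of $(0,1/2)$. We prove that, as soon as $T/\tau$ and $L/T$ exceed an absolute constant, the minimax relative error is of order $T/L+N^{-1/2}$. When both ratios tend to infinity, this is negligible compared with the error $\sqrt{T/L}$ that $L/T$ independent stretches of data would suggest. If $L/T\to\infty$ and $\tau L/T^2\to0$, we show that the empirical covariance of the magnitude, near the lag $T$, behaves like a Brownian motion whose drift changes at $T$. In this regime we construct an asymptotically efficient estimator of $\ln T$. Its mean square error is equivalent to $16\,\zeta(3)\,\pi^4\,T^2/L^2$, whatever the intermittency.

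## I. Introduction

Log-normal continuous cascades [2], [3] are standard models of intermittency in turbulence and in finance. They involve a variance $\sigma^2$, an intermittency coefficient $\lambda^2$ and an integral scale $T$. The last two define the covariance of the underlying Gaussian field,
$$\rho(t)=\rho_T(t)=\lambda^2\ln^+(T/|t|).\tag{1}$$

The estimation of these parameters was studied by Bacry, Kozhemyak and Muzy [1]. They showed that, on a window of size $L\le T$, the integral scale acts only through a random multiplicative factor and cannot be estimated (see also [4], [6]). For a fixed sampling period $\tau$ and $L\to\infty$, they proposed a method of moments. An approximate likelihood method is tested numerically in [5]. Both papers find $T$ to be the hardest parameter to estimate. The mixed regime, in which $T/\tau$ and $L/T$ are both large, has been studied for the scaling exponents [7]–[9]. To our knowledge, the best achievable accuracy on $T$ has not been investigated.

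A window of size $L$ contains about $L/T$ independent stretches, so one expects a relative error of order $\sqrt{T/L}$ however small $\tau$ is. For $\sigma$, this is indeed a lower bound. We prove that for $T$ the optimal relative error is instead of order
$$\frac TL+\frac1{\sqrt N},\qquad N=\frac L\tau,$$
provided that $T/\tau$ and $L/T$ are large enough.

The reason is that (1) has two singularities. The first is a corner at $t=T$, where the slope jumps by $\lambda^2/T$. The second is the logarithm at $t=0$, which satisfies
$$\int_{\mathbb R}\big(\ln|t+a|-\ln|t|\big)^2dt=\pi^2|a|.\tag{2}$$
Because of (2), the errors on the empirical covariance at two lags a distance $a$ apart differ by only about $\pi\lambda^2\sqrt{a/L}$. The corner therefore remains visible down to the distance at which this quantity equals $\lambda^2a/T$, namely $a=\pi^2T^2/L$.

The limit problem that we obtain is the change-point experiment of Ibragimov and Has'minskii [10, Ch. VII], whose constants were computed by Terent'yev and by Rubin and Song (see [11], [12]). Rates faster than the square root are also known for the delay of a stochastic differential equation [13] and for a jump of a spectral density [14]. Irregular likelihoods for the range of a compactly supported covariance were noticed in [15].

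Here the spectral density is smooth and the Gaussian field is not observed. It is exponentiated, integrated over each sampling interval and multiplied by a noise. In [1], the effect of these operations is controlled in the limit $\lambda^2\to0$. We control it for every fixed $\lambda^2<1/2$.

Section II recalls the model and splits the magnitude into a Gaussian part and a residual. Section III describes the fluctuations of the empirical covariance. The estimators are defined and studied in Section IV, and Section V shows that they are optimal. Section VI concludes, and the technical proofs are gathered in the Appendices.

## II. The log-normal cascade and its magnitude

### A. Definitions

Let $\mathcal P$ be a centered Gaussian white noise on the set of intervals $J=[x,x+s]$, with intensity
$$\lambda^2\,dx\,\big(s^{-2}\mathbf 1_{s<T}\,ds+T^{-1}\delta_T(ds)\big).$$
For $0<l<T$, set $\omega_l(t)=\mathcal P\{J\ni t,\ |J|\ge l\}$. This is the cone construction of [3]. The covariance $\rho_{l,T}$ of $\omega_l$ equals $\lambda^2(\ln(T/l)+1-|t|/l)$ for $|t|<l$, and equals $\rho$ elsewhere. In particular $0\le\rho_{l,T}\le\rho$.

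For $\lambda^2<1/2$, the measures $M_l(dt)=e^{2\omega_l(t)-2\operatorname{Var}\omega_l}dt$ form a uniformly integrable martingale on each bounded interval. Their limit $M$ as $l\to0$ is the Multifractal Random Measure. The Multifractal Random Walk is $X(t)=\sigma B(M[0,t])$, where $B$ is an independent Brownian motion.

We use the following known properties ([3], [17], [1, Sec. II]).

- All the negative moments of $M[0,t]$ are finite.
- Let $\zeta_M(a)=(1+2\lambda^2)a-2\lambda^2a^2$. If $a>1$ and $\zeta_M(a)>1$, then $\mathbb E\,M[0,t]^a$ is finite, and proportional to $t^{\zeta_M(a)}$ for $t\le T$.
- For $t\le T$, stochastic scale invariance gives $\mathbb E\ln M[0,t]=(1+2\lambda^2)\ln t+\text{const}$.

**Notation 1.** We observe $X(k\tau)$ for $0\le k\le N$, with $N$ even. We set $L=N\tau$ and $n_0=\lfloor T/\tau\rfloor$. Throughout the paper, $\lambda^2$ belongs to a given compact interval $\Lambda\subset(0,1/2)$ and
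$$K\tau\le T\le L/K,\tag{3}$$
where $K$ is a large absolute constant fixed in Section IV-C. We write $\|\cdot\|_p$ for the $L^p$ norm, with $p>2$ arbitrary. The constants $c,C>0$ depend only on $\Lambda$ and $p$.

**Notation 2.** The *fine mixed regime* is any sequence of values of $(\sigma,\lambda^2,T,\tau,L)$ such that
$$L/T\to\infty,\qquad \tau L/T^2\to0.$$

### B. Decomposition of the magnitude

Let $I_k=[(k-1)\tau,k\tau]$ and $h_k=\frac12\ln M(I_k)$. The observed magnitude is
$$Z_k=\ln|X(k\tau)-X((k-1)\tau)|=\ln\sigma+h_k+\ln|\epsilon_k|,$$
where the $\epsilon_k$ are independent standard Gaussian variables, independent of $\mathcal P$.

Let $g_k=\lim_{l\to0}\tau^{-1}\int_{I_k}\omega_l$. Up to the factor $\lambda/\tau$, this is the increment of the renormalized magnitude of [1]. We write
$$Z_k-\mathbb EZ_k=g_k+v_k,\qquad v_k=q_k+\eta_k,$$
with $q_k=h_k-\mathbb Eh_k-g_k$ and $\eta_k=\ln|\epsilon_k|-\mathbb E\ln|\epsilon_k|$. The residual $v$ is neither small nor independent of $g$. However, it satisfies the same moment bounds as an independent white noise.

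**Proposition 1 (Bounds on the residual).** *Let $a_k$ be real numbers and let $y_k$ be Wiener integrals with respect to $\mathcal P$. Write $F^\circ=F-\mathbb EF$. Then, for finite sums:*

*(i)* $\|\sum a_kv_k\|_p\le C(\sum a_k^2)^{1/2}$;

*(ii)* $\|(\sum y_kv_k)^\circ\|_p\le C(\sum\mathbb Ey_k^2)^{1/2}$;

*(iii)* $\|(\sum_{k=1}^Nv_kv_{k+n})^\circ\|_p\le C\sqrt N$ *for $1\le n<N$, the indices being taken modulo $N$.*

The proof is in Appendix A. The next proposition, proved in Appendix B, shows that the corner of $\rho$ survives in $R[n]=\operatorname{Cov}(Z_1,Z_{n+1})$.

**Proposition 2 (Covariance of the magnitude).** *For $n\ge1$, with the convention $\rho(0)=\infty$,*
$$\rho((n+1)\tau)\le R[n]\le\rho((n-1)\tau).\tag{4}$$
*If $n\ge2$ and $(n+1)\tau\le T$, then*
$$R[n]=\lambda^2\ln\frac T{n\tau}+b(n,\lambda^2),\tag{5}$$
*where $b$ does not depend on $(\sigma,T,\tau)$. Moreover $|b(n,\lambda^2)|\le C/n^2$, and $b(n,\cdot)$ is $C$-Lipschitz on $\Lambda$.*

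## III. Fluctuations of the empirical covariance

From now on, lags range over $\{1,\dots,N/2\}$. Let $\bar Z$ be the mean of $Z_1,\dots,Z_N$. With indices modulo $N$, define
$$\widehat R[n]=\frac1N\sum_{k=1}^N(Z_k-\bar Z)(Z_{k+n}-\bar Z),\qquad \xi[n]=\frac1N\Big(\sum_{k=1}^N(g_k+v_k)(g_{k+n}+v_{k+n})\Big)^\circ .$$
By (3) and (4), $R[N-n]=0$. Hence
$$\widehat R[n]=\Big(1-\frac nN\Big)R[n]+\xi[n]-(\bar Z-\mathbb EZ_1)^2.\tag{6}$$
The last term does not depend on $n$ and will play no role.

**Proposition 3 (Regularity in the lag).** *For every lag $n$ and $1\le m\le2n_0$,*
$$\|\xi[n]\|_p\le C\sqrt{T/L},\qquad\Big\|\max_{|n'-n|\le m}|\xi[n']-\xi[n]|\Big\|_p\le C\sqrt{m/N}.$$

To describe the neighborhood of the lag $T$, we set
$$\beta=\frac L{\pi^2\lambda^2T},\qquad n(u)=\big\lfloor n_0e^{\pi^2uT/L}\big\rfloor .$$

**Theorem 1 (Brownian limit).** *In the fine mixed regime, the process $u\mapsto\beta\,(\xi[n(u)]-\xi[n_0])$ converges in law, uniformly on compact sets, to a standard two-sided Brownian motion $W$.*

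Both results are proved in Appendix C.

## IV. Estimation of the integral scale

### A. A preliminary estimator of $\lambda^2$

We use the first cumulant of the magnitude, in the spirit of [21]. Let $\bar Z'$ be the analogue of $\bar Z$ for the $N/2$ increments of size $2\tau$. Let $\widehat\lambda^2$ be the projection onto $\Lambda$ of $(\bar Z'-\bar Z)/\ln2-1/2$.

**Proposition 4.** *One has $\|\widehat\lambda^2-\lambda^2\|_p\le CN^{-1/2}$.*

*Proof.* By scale invariance, $\mathbb E(\bar Z'-\bar Z)=(\frac12+\lambda^2)\ln2$. The Gaussian parts of $\bar Z$ and $\bar Z'$ both equal the average of the field over $[0,L]$, so they cancel. It remains to apply Proposition 1(i) at the steps $\tau$ and $2\tau$. This is legitimate because its proof only requires the step to be at most $T$. ∎

### B. Definition of the estimators

The function $\rho(t)+\frac{\lambda^2}2\ln t$ equals $\frac{\lambda^2}2|\ln(t/T)|$ up to an additive constant. This suggests the criterion
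$$\Phi[n]=\widehat R[n]+\tfrac12\widehat\lambda^2\ln n .$$
We derive three estimators from it. None requires prior information on $\sigma$ or $T$.

1. **The corner estimator** is $\widehat T=\widehat n\tau$, where $\widehat n$ is the smallest minimizer of $\Phi$.

2. **The averaged estimator** $\widetilde T$ is defined by
$$\ln\widetilde T=\frac{\sum w_n\ln(n\tau)}{\sum w_n},\qquad w_n=\frac1ne^{-\widehat\beta\Phi[n]},\qquad\widehat\beta=\frac L{\pi^2\widehat\lambda^2\widehat T}.$$
The sums run over the lags such that $|\ln(n/\widehat n)|\le1$.

3. **The interpolated estimator** $T^\sharp$ locates $T$ between two sampling times. Let $n_\pm=\widehat n\pm m_0$, where $m_0$ is an absolute constant fixed below. If $2m_0\le\widehat n\le N/2-m_0$, we define $\ln T^\sharp$ as the projection onto $[\ln(n_-\tau),\ln(n_+\tau)]$ of
$$\ln(n_-\tau)+\frac1{\widehat\lambda^2}\left(\frac{\widehat R[n_-]-\widehat R[n_+]}{1-n_-/N}-b(n_-,\widehat\lambda^2)\right).\tag{7}$$
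Otherwise we set $T^\sharp=\widehat T$.

### C. Error bounds

Let $x_n=|\ln(n/n_0)|$ and $\mathcal E=\{|\widehat\lambda^2-\lambda^2|\le\lambda^2/4\}$. Define
$$\Theta=\max_n\Big(|\xi[n]-\xi[n_0]|-\frac{\lambda^2}{16}x_n\Big)\ge0 .$$

**Lemma 1.** *One has $\|\Theta\|_p\le CT/L$. Moreover, there is an absolute constant $A$ such that, on $\mathcal E$ and for every lag $n$,*
$$\Phi[n]-\Phi[n_0]\ge\frac{\lambda^2}{16}x_n-\frac{A\lambda^2}{n_0}-\Theta .\tag{8}$$

*Proof.* Let $S(y)=\max_{x_n\le y}|\xi[n]-\xi[n_0]|$ and $p'=2p+2$. For $y\le1$, the condition $x_n\le y$ implies $|n-n_0|\le2n_0y$. Proposition 3 then gives $\|S(y)\|_{p'}\le C\sqrt{yT/L}$. By covering all the lags with at most $2L/T$ intervals of length $n_0$, we also get $\mathbb ES(\infty)^{p'}\le C(T/L)^{p'/2-1}$.

We split the lags according to the position of $x_n$ among the points $y_j=2^jT/L$. Since $(s-a)_+^p\le a^{p-p'}s^{p'}$ for $s\ge0$ and $a>0$,
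$$\mathbb E\Theta^p\le\mathbb ES(y_0)^p+C\sum_{j\ge1,\ y_j\le1}y_j^{p-p'}\,\mathbb ES(y_j)^{p'}+C\,\mathbb ES(\infty)^{p'}\le C(T/L)^p .$$

We turn to (8). By (4), $R\ge0$ and $R[n_0]\le3\lambda^2/n_0$. For $n<n_0$, we also have $R[n]\ge\lambda^2(x_n-1/n)$ and $1-n/N\ge7/8$. On $\mathcal E$, the coefficient $\widehat\lambda^2/2$ lies between $3\lambda^2/8$ and $5\lambda^2/8$. Thus, for every $n$, Eq. (6) gives
$$\Phi[n]-\Phi[n_0]\ge\lambda^2\Big(\frac{x_n}4-\frac1n-\frac3{n_0}\Big)+\xi[n]-\xi[n_0].$$
Finally,
$$\frac1n\le\frac{x_n}8+\frac{e^8}{n_0}.\tag{9}$$
This is obvious for $n\ge n_0$. For $n<n_0$, it follows by evaluating the convex function $e^x/n_0-x/8$ at the endpoints of $[0,\ln n_0]$. Hence (8) holds with $A=e^8+3$. ∎

We now fix $m_0=\lceil32(A+1)\rceil+2$ and $K=4m_0$. We have made no attempt to optimize these constants.

**Theorem 2 (Upper bounds).** *Under (3), for all $\sigma>0$ and $\lambda^2\in\Lambda$,*
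$$\Big\|\ln\frac{\widehat T}T\Big\|_p\le C\Big(\frac TL+\frac\tau T\Big),\qquad\Big\|\ln\frac{T^\sharp}T\Big\|_p\le C\Big(\frac TL+\frac1{\sqrt N}\Big).$$

*Proof.* Both errors are at most $\ln N$. By Proposition 4, $\mathbb P(\mathcal E^c)$ decays faster than any power of $N$. The event $\mathcal E^c$ therefore contributes at most $C/N\le CT/L$.

On $\mathcal E$, the inequality $\Phi[\widehat n]\le\Phi[n_0]$ and (8) give
$$x_{\widehat n}\le16A/n_0+16\,\Theta/\lambda^2,\tag{10}$$
which proves the first bound. For the second one, we distinguish two cases on $\mathcal E$.

If $\Theta>\lambda^2/n_0$, then (9) and (10) give $x_{\widehat n}+1/\widehat n+1/n_0\le C\Theta$. Since $|\ln(T^\sharp/\widehat T)|\le2m_0/\widehat n$, the error is at most $C\Theta$.

If $\Theta\le\lambda^2/n_0$, then (10) gives $|\widehat n-n_0|\le m_0-2$. In that case formula (7) is used, and $(n_-+1)\tau\le T\le(n_+-1)\tau$. Hence $R[n_+]=0$, Eq. (5) applies to $n_-$, and the projection can only reduce the error. By (6) and the Lipschitz property of $b$,
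$$|\ln(T^\sharp/T)|\le C|\widehat\lambda^2-\lambda^2|+C\max_{|n-n_0|\le2m_0}|\xi[n]-\xi[n_0]| .$$
Propositions 3 and 4 bound the norm of the right-hand side by $CN^{-1/2}$. ∎

The function $b$ is the only non-explicit ingredient of $T^\sharp$. The same proof shows that omitting it from (7) adds at most $C(\tau/T)^2$ to the bound.

### D. Limit laws in the fine mixed regime

Let
$$\mathcal L(u)=e^{W(u)-|u|/2},\qquad\widehat U=\operatorname*{argmax}_u\mathcal L(u),\qquad\widetilde U=\frac{\int u\,\mathcal L(u)\,du}{\int\mathcal L(u)\,du}.$$
It is known that the maximizer is almost surely unique, that $\mathbb E\widehat U^2=26$ and that $\mathbb E\widetilde U^2=16\,\zeta(3)$, where $\zeta$ is the Riemann zeta function [10]–[12].

**Theorem 3 (Limit laws).** *In the fine mixed regime,*
$$\frac L{\pi^2T}\ln\frac{\widehat T}T\longrightarrow\widehat U,\qquad\frac L{\pi^2T}\ln\frac{\widetilde T}T\longrightarrow\widetilde U,$$
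*in law and with convergence of all moments.*

*Proof.* Since $\tau/T=o(T/L)$, we may replace $T$ by $n_0\tau$ inside the logarithms. By (4), $\beta(1-n(u)/N)R[n(u)]$ tends to $\max(-u,0)$. By Proposition 4, $\frac12\beta\widehat\lambda^2\ln(n(u)/n_0)$ tends to $u/2$ in probability. Both limits are uniform on compact sets. Together with (6), Theorem 1 and the symmetry of $W$, they give
$$-\beta\big(\Phi[n(u)]-\Phi[n_0]\big)\longrightarrow W(u)-|u|/2\tag{11}$$
in law, uniformly on compact sets.

By Theorem 2, the normalized error of $\widehat T$ is bounded in every $L^p$. The claim for $\widehat T$ thus follows from (11) and the continuity of the argmax.

For $\widetilde T$, let $u_n=\frac L{\pi^2T}\ln(n/n_0)$ and $\mathcal E'=\mathcal E\cap\{x_{\widehat n}\le1/2\}$. The probability of the complement of $\mathcal E'$ decays faster than any power of $T/L$. Since $|\ln(\widetilde T/\widehat T)|\le1$, this complement can be ignored.

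On $\mathcal E'$, the ratio $\widehat\beta/\beta$ lies in $[c,C]$, and it tends to 1 in probability. Moreover $u_{n+1}-u_n\sim L/(\pi^2Tn)\to0$, uniformly over the lags involved. The sums defining $\widetilde T$ are therefore Riemann sums in the variable $u$. Let $Y=C(1+\Theta L/T)$. By (8), (4) and the definition of $\Theta$,
$$e^{-\widehat\beta(\Phi[n]-\Phi[n_0])}\le e^{Y-c|u_n|}\ \text{ for all }n,\qquad e^{-\widehat\beta(\Phi[n]-\Phi[n_0])}\ge e^{-Y}\ \text{ if }|u_n|\le1 .$$
Since $Y$ is tight, these bounds and (11) give the convergence in law. Splitting the sums at $|u_n|=4Y/c$ shows that the weighted mean of $|u_n|$ is at most $C(1+Y)$. By Lemma 1, this quantity is bounded in every $L^p$. ∎

## V. Optimality of the estimators

The two theorems of this section are proved in Appendix D.

**Theorem 4 (Optimal rate).** *There is $c>0$ such that, under (3) and with $\delta=c\max(T/L,N^{-1/2})$, the laws of the sample under $(\sigma,\lambda^2,T)$ and $(\sigma,\lambda^2,Te^\delta)$ are within $1/2$ in total variation.*

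Under one of these two laws, any estimator of $\ln T$ thus makes an error of at least $\delta/2$ with probability at least $1/4$. Together with Theorem 2, this shows that the minimax error over a range $[T_0,2T_0]$ satisfying (3) is of order $T_0/L+N^{-1/2}$, whether or not $\sigma$ and $\lambda^2$ are known. It also shows that, for fixed $L$, no estimator of $T$ is consistent as $\tau\to0$, even when $L>T$.

**Theorem 5 (Optimal constant).** *Assume that $L/T\to\infty$ and let $T_u=Te^{\pi^2uT/L}$. Let $T^*$ be any estimator, which may use $\sigma$, $\lambda^2$ and the whole of $X$ and $M$ on $[0,L]$. Then*
$$\lim_{a\to\infty}\ \liminf\ \sup_{|u|\le a}\ \frac{L^2}{T^2}\,\mathbb E_{T_u}\Big[\ln^2\frac{T^*}{T_u}\Big]\ \ge\ 16\,\zeta(3)\,\pi^4 .$$

Theorem 3 holds along every sequence of parameters in the fine mixed regime, hence uniformly for $|u|\le a$. This gives the following consequence.

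**Corollary 1.** *In the fine mixed regime, $\widetilde T$ attains the bound of Theorem 5. In particular, observing the measure $M$ itself would not reduce the local asymptotic minimax risk.*

The variance behaves differently. By Eq. (16) below, the laws associated with $\sigma$ and $\sigma e^\alpha$ have Kullback–Leibler divergence at most $\alpha^2(L+3T)/(4\lambda^2T)$. The minimax relative error on $\sigma$ is thus at least of order $\sqrt{T/L}$, for every $\tau$.

## VI. Conclusions and prospects

The parameters $\sigma$ and $T$ cannot be separated on a short window. On a long and finely sampled window, $T$ is by far the better determined of the two. In the fine mixed regime, an efficient estimator is obtained from the empirical covariance at lags close to $T$. The simulations of [1] with $T/\tau=200$ use lags up to 150, so they do not exploit this information.

These results have two limitations. First, the optimal root mean square error in the fine mixed regime is about $43\,T/L$. The gain therefore concerns long records, and not financial series for which $L$ is comparable to $T$. Second, our estimators rely on the corner of (1), and we do not expect the fast rate to persist under a smooth large-scale cut-off.

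We have not identified the optimal constant when $\tau L/T^2$ stays away from zero. It would also be natural to treat the log S-fBM model of [6], whose covariance has a similar corner, and the general log-infinitely divisible cascades of [3].

## Appendix A. Moment bounds for the residual

We denote by $DF$ the Malliavin derivative of a functional of $\mathcal P$, and by $|DF|$ its norm in the $L^2$ space of the intensity. We use Pisier's inequality [19]: for $F$ in the Gaussian Sobolev space $\mathbb D^{1,p}$,
$$\|F^\circ\|_p\le C\,\big\|\,|DF|\,\big\|_p .\tag{12}$$

In Appendices A and B, we define $h_k$, $g_k$ and $q_k$ with a cut-off $l<\tau$, and we prove bounds that are uniform in $l$. This is sufficient. Indeed, by Jensen's inequality, $M_l(I_k)$ has bounded moments of orders $1$ and $-1$, so these variables converge in every $L^p$ as $l\to0$.

Let $\mu_k$ be the probability measure obtained by normalizing $M_l$ on $I_k$.

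**Lemma 2.** *The energy $e_k=\iint\ln\frac\tau{|s-t|}\,\mu_k(ds)\mu_k(dt)$ satisfies $\|e_k\|_p\le C$.*

*Proof.* On $I_k$, replacing $T$ by $\tau$ amounts to removing an independent constant from the field. This leaves $\mu_k$ unchanged, so we may take $T=\tau=1$ and $k=1$.

Let $\mu_j^*$ be the largest $\mu_1$-mass of a dyadic interval $J$ of length $2^{-j}$. Then
$$e_1=\int_0^1\mu_1\otimes\mu_1\{|s-t|<r\}\,\frac{dr}r\le3\sum_{j\ge0}\mu^*_j .$$
Choose $a>1$ such that $\zeta_M(a)>1$ for the intermittency $\max\Lambda$. The measure $M_l$ can be realized as a conditional expectation of the limit measure with this intermittency. Since $\mu_j^*\le1$, the Cauchy–Schwarz and Jensen inequalities give
$$\mathbb E(\mu^*_j)^p\le\mathbb E(\mu_j^*)^{1/2}\le\Big(\mathbb E\sum_JM_l(J)^a\Big)^{\frac1{2a}}\big(\mathbb EM_l[0,1]^{-1}\big)^{\frac12}\le C\,2^{-j(\zeta_M(a)-1)/(2a)} .$$
Minkowski's inequality concludes the proof. ∎

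*Proof of Proposition 1.* For an interval $J$,
$$Dh_k(J)=\mu_k(J)\mathbf 1_{|J|\ge l},\qquad Dq_k(J)=\big(\mu_k(J)-|J\cap I_k|/\tau\big)\mathbf 1_{|J|\ge l}.$$
The second quantity vanishes unless an endpoint of $J$ lies in the interior of $I_k$. For a given $J$, this happens for at most two values of $k$. Consequently, for arbitrary and possibly random coefficients $a_k$,
$$\Big|\sum a_kDq_k\Big|^2\le2\sum a_k^2|Dq_k|^2\le2\lambda^2\sum a_k^2\,(e_k+3/2).\tag{13}$$
To justify the last inequality, note that $|Dq_k|^2$ is the $\rho_{l,T}$-energy of the difference between $\mu_k$ and the uniform law on $I_k$. This difference has zero mass, so $\rho_{l,T}$ can be replaced by $\rho_{l,\tau}$. The latter lies between $0$ and $\lambda^2\ln(\tau/|t|)$, and the uniform law has energy $3/2$.

Every sum that is linear in $\eta$ is bounded by the Marcinkiewicz–Zygmund inequality, conditionally on $\mathcal P$. We treat the other terms.

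(i) For $\sum a_kq_k$, combine (12), (13) and Lemma 2. In particular, $\|q_k\|_p\le C$.

(ii) The derivative of $\sum y_kq_k$ is $\sum y_kDq_k+\sum q_kDy_k$. The first sum is bounded by (13) and Hölder's inequality. For the second one, let $(y_k')$ be an independent copy of $(y_k)$. Given $\mathcal P$, the variable $\sum q_ky_k'$ is centered Gaussian with variance $|\sum q_kDy_k|^2$. Applying (i) conditionally on $y'$, we get
$$\Big\|\,\big|\textstyle\sum q_kDy_k\big|\,\Big\|_p\le C\big\|\sum q_ky'_k\big\|_p\le C\big\|(\sum y_k'^2)^{1/2}\big\|_p\le C(\sum\mathbb Ey_k^2)^{1/2}.$$

(iii) The derivative of $\sum q_kq_{k+n}$ is $\sum(q_{k+n}+q_{k-n})Dq_k$, to which (13) applies. In $\sum\eta_k\eta_{k+n}$, we group the products according to their larger index. This produces a martingale whose increments are bounded in $L^p$, and Burkholder's inequality applies. ∎

## Appendix B. Covariance of the magnitude

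We need two classical interpolation formulas. Let $\mathcal P_s=s\mathcal P+\sqrt{1-s^2}\,\mathcal P'$, where $\mathcal P'$ is an independent copy of $\mathcal P$. For $F,F'\in\mathbb D^{1,2}$, one has [20, Ch. 2]
$$\operatorname{Cov}(F,F')=\int_0^1\mathbb E\,\langle DF(\mathcal P),DF'(\mathcal P_s)\rangle\,ds .$$

The second formula is due to Kahane [16], [17]. Let $G^0,G^1$ be independent, continuous, centered stationary Gaussian processes with covariances $\kappa^0,\kappa^1$. Set $G^s=\sqrt{1-s}\,G^0+\sqrt s\,G^1$. Let $z_k$ and $\mu_k$ be the mass and the normalized restriction of $e^{2G^s-2\operatorname{Var}G^s}dt$ on $I_k$. Write $\kappa(\mu,\mu')=\iint\kappa(t-t')\mu(dt)\mu'(dt')$. Then
$$\frac d{ds}\mathbb EF(z)=2\sum_{j,k}\mathbb E\big[z_jz_k\,\partial_j\partial_kF(z)\,(\kappa^1-\kappa^0)(\mu_j,\mu_k)\big].\tag{14}$$
This holds when $F$, as a function of the $\ln z_k$, is smooth with derivatives of polynomial growth.

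*Proof of Proposition 2.* The first formula gives
$$R[n]=\operatorname{Cov}(h_1,h_{n+1})=\int_0^1\mathbb E\,\rho_{l,T}\big(\mu_1(\mathcal P),\mu_{n+1}(\mathcal P_s)\big)\,ds .$$
Since $\rho_{l,T}$ is nonincreasing on $\mathbb R_+$, this proves (4).

Assume now that $n\ge2$ and $(n+1)\tau\le T$. On $[0,(n+1)\tau]$, the field is the sum of a field with integral scale $(n+1)\tau$ and of an independent constant with variance $\lambda^2\ln\frac T{(n+1)\tau}$. Together with dilation invariance, this shows that $b$ depends only on $(n,\lambda^2)$.

Next, expand $\rho$ to first order around $n\tau$ in the last display. The remainder is $O(n^{-2})$. The linear term has zero expectation because, by reflection symmetry, the mean barycenter of $\mu_k$ is the midpoint of $I_k$. Hence $|b|\le C/n^2$.

For the Lipschitz bound, take $T=(n+1)\tau$ and $\kappa=\rho_{l,T}/\lambda^2$. Applying (14) to $h_1$, $h_{n+1}$ and their product, and using reflection symmetry, we obtain
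$$\frac{\partial R[n]}{\partial\lambda^2}=\mathbb E\,\kappa(\mu_1,\mu_{n+1})-2\operatorname{Cov}(g_{n+1}+q_{n+1},e'),$$
where $e'=\kappa(\mu_1,\mu_1)-\ln(T/\tau)=\lambda^{-2}\rho_{l,\tau}(\mu_1,\mu_1)$ belongs to $[0,e_1]$. The first term lies in $[0,\ln3]$. The covariance of $q_{n+1}$ and $e'$ is bounded by the Cauchy–Schwarz inequality.

By the Cameron–Martin formula, $\operatorname{Cov}(g_{n+1},e')$ is the derivative at $\alpha=0$ of $\mathbb Ee'$ when the field is shifted by $\alpha\varphi$, where $\varphi(t)=\operatorname{Cov}(g_{n+1},\omega_l(t))$. The oscillation of $\varphi$ on $I_1$ is at most $\lambda^2\ln3<1$. The shift therefore multiplies $e'$ by a factor between $e^{-4|\alpha|}$ and $e^{4|\alpha|}$. It follows that $|\operatorname{Cov}(g_{n+1},e')|\le4\,\mathbb Ee_1\le C$. Since $\ln(T/n\tau)$ is bounded, $b(n,\cdot)$ is $C$-Lipschitz. ∎

## Appendix C. Proof of the results on the empirical covariance

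Write $\xi=\xi^g+\xi^v$, where $\xi^g$ collects the products $g_kg_{k+n}$. Let $n$ and $n'=n+m$ be two lags, with $1\le m\le2n_0$.

**The Gaussian covariance.** The sequence $\Gamma(j)=\operatorname{Cov}(g_0,g_j)$ is the average of $\rho$ against the triangular density of half-width $\tau$ centered at $j\tau$. These densities add up to $1/\tau$. Let $\nabla\Gamma(j)=\Gamma(j+m)-\Gamma(j)$. Since $x\mapsto x_+$ is 1-Lipschitz, Jensen's inequality and (2) give
$$\sum_j\Gamma(j)^2\le Cn_0,\qquad\sum_j\nabla\Gamma(j)^2\le\pi^2\lambda^4m .$$
We also have $\Gamma(0)=\lambda^2(\ln(T/\tau)+3/2)$ and $\Gamma(0)-\Gamma(j)\le C\ln(2+|j|)$.

**The residual part.** The cross terms of $N(\xi^v[n]-\xi^v[n'])$ are $(\sum y_kv_k)^\circ$, where
$$y_k=g_{k+n}-g_{k+n'}+g_{k-n}-g_{k-n'}$$
with indices modulo $N$. For all but $2m$ values of $k$, we have $\mathbb Ey_k^2\le C\ln(2+m)$. For the remaining values, $\mathbb Ey_k^2\le C\ln N$. Since $m\ln N\le CN\ln(2+m)$, Proposition 1 gives the first of the bounds
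$$\|\xi^v[n]-\xi^v[n']\|_p\le C\sqrt{\ln(2+m)/N},\qquad\|\xi^v[n]\|_p\le C\sqrt{(\ln n_0)/N}.$$
The second one follows in the same way, with $y_k=g_{k+n}+g_{k-n}$.

**The Gaussian part.** We first consider sums over $N'$ consecutive integers, without reduction modulo $N$ and with lags of either sign. By Wick's formula, $\operatorname{Var}\sum g_kg_{k+n}\le CN'n_0$.

Let $V=\sum g_k(g_{k+n}-g_{k+n'})$, $w(j)=(N'-|j|)_+$ and $\gamma(j)=\nabla\Gamma(j+n)$. Wick's formula and a summation by parts give
$$\begin{aligned}\operatorname{Var}V&=\sum_j\nabla(w\Gamma)(j)\,\nabla\Gamma(j)+\sum_jw(j)\gamma(j)\gamma(-j)\\&=\sum_jw(j)\big[\nabla\Gamma(j)^2+\gamma(j)\gamma(-j)\big]+O(mn_0).\end{aligned}\tag{15}$$
In the second line, we used $|\nabla w|\le m$ and the Cauchy–Schwarz inequality. In particular, $\operatorname{Var}V\le Cm(N'+n_0)$.

Up to centering, the circular sum $N(\xi^g[n]-\xi^g[n'])$ consists of three pieces:

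- a sum of type $V$ over $k\le N-n'$;
- a sum of type $V$ over $k>N-n$, with lags $n-N$ and $n'-N$;
- two sums of $m$ single products.

Its variance is thus at most $CmN$. Likewise, $\operatorname{Var}(N\xi^g[n])\le CNn_0$. All the $L^p$ norms are equivalent on the second Wiener chaos [20, Ch. 2], so these bounds extend to every $p$.

*Proof of Proposition 3.* We have obtained the first bound, as well as $\|\xi[n]-\xi[n']\|_p\le C\sqrt{m/N}$. Dyadic chaining then bounds the norm of the maximum by $C\sum_j2^{j/p}\sqrt{2^{-j}m/N}$. This series converges because $p>2$. ∎

*Proof of Theorem 1.* Let $m_*=n_0T/L$. In the fine mixed regime, $m_*\to\infty$, $m_*/n_0\to0$ and $\beta^2m_*/N\sim(\pi^2\lambda^2)^{-2}$. On a compact set of values of $u$, only $O(m_*)$ lags occur.

The supremum of the residual contribution thus has $L^p$ norm $O\big(\beta m_*^{1/p}\sqrt{(\ln m_*)/N}\big)$, which tends to 0. The Gaussian contribution is tight by Kolmogorov's criterion, applied to its linear interpolation. It remains to identify its finite-dimensional limits.

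By the previous bounds, the indices $k>N-2n_0$ contribute a variance $O(m_*n_0)=o(m_*N)$. We may therefore restrict the sums to $k\le N'=N-2n_0$. Take $n=n(u)$ and $n'=n(u')$ with $u<u'$, so that $m\sim\pi^2(u'-u)m_*$. We evaluate the two terms of (15).

For $t\notin\{-1,0\}$, we have $\lambda^{-2}\nabla\Gamma(\lfloor mt\rfloor)\to\ln|t/(t+1)|$. Fatou's lemma, Eq. (2) and the upper bound above give $\sum\nabla\Gamma(j)^2\sim\pi^2\lambda^4m$. Moreover, $w\sim N$ uniformly on the support of $\nabla\Gamma$.

For $j\ge0$, the quantity $\gamma(j)$ is $O(m_*/n_0)$, and it vanishes except for $O(m_*)$ values of $j$. By the Cauchy–Schwarz inequality, $\sum|\gamma(j)\gamma(-j)|=o(m_*)$. Consequently,
$$\operatorname{Var}(\beta V/N)\sim\beta^2\pi^2\lambda^4m/N\longrightarrow u'-u .$$
By polarization, the covariances converge to those of $W$.

Finally, cut the range of $k$ into $O(L/T)$ blocks of length $n_0$, the last one being possibly shorter. Since the field has range $T$, blocks whose indices differ by at least 5 are independent. The centered contribution of a block to $\beta V/N$ has variance $O(T/L)$ and fourth moment $O(T^2/L^2)$. The same is true of finite linear combinations of such sums. The variances of the blocks thus have a bounded sum and Lyapunov's condition holds, so the central limit theorem for arrays with a fixed range of dependence [22] applies. ∎

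## Appendix D. Proof of the lower bounds

### A. Reduction to independent Fourier modes

We embed the window in a circle, as in the circulant method for simulating Gaussian processes. Let $d$ be an even continuous function, supported in $[-2T,2T]$ and constant near 0. Assume that $\rho+d$ has a positive Fourier transform. Let $P=L+3T$, and let $\Psi$ be the $P$-periodic Gaussian field with mean $\alpha-d(0)$ and covariance $\sum_j(\rho+d)(t+jP)$. On a neighborhood of $[0,L]$, this covariance equals $\rho+d$.

Let $\Psi_\varepsilon$ be the convolution of $\Psi$ with a smooth, compactly supported mollifier of width $\varepsilon$. Let $s_\varepsilon$ be its variance when $d=0$. For small $\varepsilon$, its variance in general is $s_\varepsilon+d(0)$. By [17], [18], the measure $e^{2\Psi_\varepsilon-2s_\varepsilon}dt$ converges in probability on $[0,L]$ to $e^{2\alpha}$ times the multiplicative chaos associated with $\rho+d$. For $d=\rho_{T'}-\rho$, this chaos has the law of the cascade with integral scale $T'$.

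For finitely many pairs $(d,\alpha)$, the convergence is almost sure along a common subsequence. The measure is then one and the same measurable function of $\Psi$. It is therefore enough to prove the lower bounds for an observer who sees $\Psi$ and the independent Brownian motion $B$.

The Fourier transform of $\rho$ is
$$\widehat\rho(x/T)=2\lambda^2T\,\frac{\operatorname{Si}(x)}x,\qquad\operatorname{Si}(x)=\int_0^x\frac{\sin y}y\,dy .$$
Let $\nu_j=2\pi jT/P$ and $r_j=(\widehat d/\widehat\rho)(\nu_j/T)$. The Fourier coefficients of $\Psi$ of index $j\ge0$ are independent Gaussian variables, complex for $j\ge1$. Passing from $0$ to $d$ multiplies their variances by $1+r_j$. If all $|r_j|\le1/2$, the Kullback–Leibler divergence with respect to the case $(d,\alpha)=(0,0)$ satisfies
$$\mathrm{KL}\le\sum_{j\ge0}r_j^2+\frac{P\,(\alpha-d(0))^2}{4\lambda^2T}.\tag{16}$$
From now on, $\alpha=0$.

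**Lemma 3.** *For $|\delta|\le1/2$, let $r_j(\delta)$ correspond to $d_\delta=\rho_{Te^\delta}-\rho$. Then*
$$|r_j(\delta)|\le C\min(|\delta|,1/\nu_j),\qquad\sum_jr_j(\delta)^2\le C|\delta|L/T .$$
*If $\vartheta=T/L\to0$, $\delta=\pi^2u\vartheta$ and $\delta'=\pi^2u'\vartheta$, then $\sum_j(r_j(\delta)-r_j(\delta'))^2\to|u-u'|$.*

*Proof.* We have $r_0(\delta)=e^\delta-1$, and $r_j(\delta)=\operatorname{Si}(\nu_je^\delta)/\operatorname{Si}(\nu_j)-1$ for $j\ge1$. The first bound follows from
$$\operatorname{Si}(x)\ge c\min(x,1),\qquad|\operatorname{Si}(xe^\delta)-\operatorname{Si}(x)|\le C\min(x|\delta|,|\delta|,1/x).$$
Summing over $j$ gives the second bound.

The first bound also shows that the indices with $\vartheta\nu_j\notin[\varepsilon,1/\varepsilon]$ contribute $O(\varepsilon)$ to the last sum. There are $O(\vartheta^{-2})$ other indices. For these, the expansion $\operatorname{Si}(x)=\frac\pi2-\frac{\cos x}x+O(x^{-2})$ gives
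$$r_j(\delta)-r_j(\delta')=\frac4{\pi\nu_j}\sin\frac{\nu_j(e^\delta+e^{\delta'})}2\,\sin\frac{\nu_j(\delta-\delta')}2+O(\vartheta^2).$$
The remainders contribute $O(\vartheta)$ to the sum of squares.

By Abel summation, the square of the first sine may be replaced by $1/2$, again with an error $O(\vartheta)$. Indeed, the partial sums of $\cos(\nu_j(e^\delta+e^{\delta'}))$ are $O(1/\vartheta)$, while the weights have supremum and total variation $O(\vartheta^2)$. What is left is a Riemann sum. Letting $\varepsilon\to0$, we find that the limit is that of
$$\frac8{\pi^2}\,\frac P{2\pi T}\int_0^\infty\frac{\sin^2(x(\delta-\delta')/2)}{x^2}\,dx=\frac{P\,|\delta-\delta'|}{\pi^2T},$$
which is $|u-u'|$. ∎

### B. Proof of Theorem 4

If $T/L\ge N^{-1/2}$, then (16) and Lemma 3 give $\mathrm{KL}\le C\delta L/T=Cc$. Pinsker's inequality gives the result for small $c$.

Assume now that $T/L<N^{-1/2}$. Then $\delta=cN^{-1/2}$, and $T(e^\delta-1)\le\tau$ for small $c$. Here the discreteness of the sample must be used. Let $\phi$ be the triangular density on $[-\tau,\tau]$. We pass from $\rho$ to $\rho+d_\delta$ through the kernel $\rho+d_\delta*\phi$. Its Fourier transform is $(1-\widehat\phi)\widehat\rho_T+\widehat\phi\,\widehat\rho_{Te^\delta}$, which is positive because $0\le\widehat\phi\le1$.

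For the first step, $|r_j|\le C\delta\,\widehat\phi(\nu_j/T)$ and $\sum_j\widehat\phi(\nu_j/T)^2\le CN$. Hence (16) gives $\mathrm{KL}\le CN\delta^2$.

For the second step, mollify the two fields at a scale small enough that the covariances are convolved with a density supported in $[-\tau,\tau]$. Call the resulting covariances $\kappa^0$ and $\kappa^1$. The function $d_\delta$ is constant on $[-T,T]$ and vanishes outside $[-T-\tau,T+\tau]$. Therefore $\kappa^1-\kappa^0$ is supported in $\{T-2\tau\le|t|\le T+3\tau\}$, and it is bounded by $\lambda^2\delta$.

It follows that the coefficients $a_{jk}=(\kappa^1-\kappa^0)(\mu_j,\mu_k)$ are bounded by $\lambda^2\delta$. They vanish unless $\big||j-k|-T/\tau\big|\le4$, and in particular $a_{kk}=0$.

Let $f$ be measurable with $|f|\le1$, and set $F(z)=\mathbb Ef\big((\sigma\sqrt{z_k}\,\epsilon_k)_{k\le N}\big)$. Differentiating the Gaussian density shows that $z_k\partial_k$ inserts the factor $(\epsilon_k^2-1)/2$ in this expectation. Since the $\epsilon_k$ are independent of the $a_{jk}$, formula (14) yields
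$$\Big|\frac d{ds}\mathbb EF(z)\Big|\le\Big\|\sum_{j<k}a_{jk}(\epsilon_j^2-1)(\epsilon_k^2-1)\Big\|_2=2\Big(\sum_{j<k}\mathbb Ea_{jk}^2\Big)^{1/2}\le C\delta\sqrt N .$$
This bounds the total variation distance between the two mollified samples. The bound persists when the mollification is removed, because total variation is lower semicontinuous under weak convergence.

The two steps add up to a distance of at most $C\delta\sqrt N=Cc$, which is less than $1/2$ for small $c$. ∎

### C. Proof of Theorem 5

Let $\mathcal L_L(u)$ be the likelihood ratio of $\Psi$ between $T_u$ and $T$, and write $r_j=r_j(\pi^2uT/L)$. Under $T$, the normalized squared moduli $E_j$ of the modes $j\ge1$ are independent standard exponential variables. The mode $j=0$ has a divergence that tends to zero. Since $\max|r_j|\to0$ and $\sum r_j^2$ is bounded,
$$\begin{aligned}\ln\mathcal L_L(u)&=\sum_{j\ge1}\Big(\frac{r_jE_j}{1+r_j}-\ln(1+r_j)\Big)+o_{\mathbb P}(1)\\&=\sum_{j\ge1}r_j(E_j-1)-\frac12\sum_{j\ge1}r_j^2+o_{\mathbb P}(1).\end{aligned}$$
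By Lemma 3 and Lindeberg's theorem, the finite-dimensional laws of $\mathcal L_L$ converge to those of $\mathcal L$.

We conclude with the usual Bayesian argument [10]. Let $u^*=\frac L{\pi^2T}\ln(T^*/T)$, and let $\mathcal G$ be a regular finite grid of $[-a,a]$. Then
$$\sup_{|u|\le a}\mathbb E_{T_u}(u^*-u)^2\ge\mathbb E_T\Big[\min_y\frac1{|\mathcal G|}\sum_{u\in\mathcal G}\mathcal L_L(u)(y-u)^2\Big].$$
The expression in brackets is a nonnegative continuous function of finitely many likelihood ratios. We apply Fatou's lemma as $L/T\to\infty$, and again as the grid is refined. The lower limit of the left-hand side is then at least
$$\frac1{2a}\int_{-a}^a\mathbb E\big[\mathcal L(u)\,(U_{[-a,a]}-u)^2\big]du,\qquad\text{where }\ U_I=\frac{\int_It\,\mathcal L(t)\,dt}{\int_I\mathcal L(t)\,dt}.$$
By the Cameron–Martin formula, under the probability $\mathcal L(u)\,d\mathbb P$, the process $\mathcal L(u+\cdot)/\mathcal L(u)$ has the law of $\mathcal L$. The last quantity therefore equals
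$$\frac12\int_{-1}^1\mathbb E\,U^2_{[-a(1+s),\,a(1-s)]}\,ds .$$
By Fatou's lemma, its lower limit as $a\to\infty$ is at least $\mathbb E\widetilde U^2=16\,\zeta(3)$. Multiplying by $\pi^4$ gives the theorem. ∎
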